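# PROMPT FIT IS NOT PROMPT LEARNING: AN EXACT TRAIN–TEST FRONTIER FOR TEXT PROMPTS IN A GAUSSIAN ATTENTION HEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prompt optimizer minimizes a loss on finitely many examples, whereas the vocabulary frontier of Anonymous (2026) concerns population risk. We determine how the two are related in the same one-head Gaussian attention model. We take squared loss, a fixed single-index task, independent examples and prompts of unrestricted length. The vocabulary size $V$ and latent dimension $r$ tend to infinity with $\log V/\sqrt r\to s<\infty$. The critical sample size, including its constant, is

$$N=e^{-1}(2\log V)^{1/4}\exp\sqrt{2\log V}.$$

With $n\sim\kappa N$ examples we find the exact asymptotic frontier of training and test risk. A prompt on this frontier computes an affine function $b+dZ$ of the task index on fresh queries, and adds a correction $\delta$ on the training queries. The two share one budget, $|d|/s+\kappa\,\mathbb E|\delta|\le1$. The known population frontier is the endpoint $\kappa=\infty$. For $\kappa<1$, every labelling in $[-1,1]^n$ can be stored. In between, exact search can fail completely. For the $\tanh$ target and every positive $s$ up to the vocabulary threshold, there is an interval of $\kappa$ in which no prompt fits the data and every empirical optimum predicts no better than a constant. Search restricted to short prompts attains the population optimum from the same data.

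## 1 INTRODUCTION

Suppose a practitioner could search all text prompts and keep the one with the least training loss. Search would no longer be an obstacle, and one might expect the result to show what text can express. Anonymous (2026) computed what text can express in a Gaussian attention head. For an odd target, the best prompt of any length is asymptotically a linear probe whose slope is capped by the vocabulary's reach $s$. A class that behaves like a one-parameter model ought to be learnable from very few examples.

On a sample the class behaves quite differently. We answer three questions, all in that model and its asymptotic regime, for squared loss and independent examples.

- **Which training and test risks are compatible** (Section 3.1). Learning the task and storing individual labels compete for attention mass. Theorem 1 gives the exact exchange rate. Its converse is uniform over all data-dependent prompts of all lengths, and token prompts of length $n\log^5V$ attain it.
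- **How much a prompt can store** (Section 3.2). The capacity for labels in $[-1,1]$ is $(1+o(1))N$. For $s>0$ this is $\exp((\sqrt{2s}+o(1))r^{1/4})$, which exceeds every polynomial in the number of attention weights.
- **What exact search returns** (Section 3.3). A slope $d$ costs $|d|/s$ to learn and $\kappa|d|\,\mathbb E|Z|$ to store example by example. Storing is cheaper while $\kappa s<\sqrt{\pi/2}$. In that range, once the budget binds, every empirical optimum gives up the slope.

**Contribution.** We extend the population frontier to an exact two-parameter frontier of training and test risk, covering noisy labels and targets of any parity. The main difficulty is the converse. A prompt chosen after seeing the data controls the softmax denominator as well as the numerator, and token values are unbounded in the limit. The concentration inequalities, the fixed-point theorem and the convex duality we use are classical.

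**Practical takeaway.** In this model a small training loss on $o(N)$ examples is no evidence that text can express the task, and removing a length cap can destroy generalization. We report no experiments and make no claim about pretrained networks.

## 2 Earlier work, and what it leaves open

The model, the slope cap $s$ and the linearization in the task direction are due to Anonymous (2026). That frontier has no sample size. Their Proposition 7 does concern a finite data set, but it fits the data by changing the downstream network. Here the network stays frozen and the prompt does the fitting.

Generalization bounds for discrete prompts have been stated through description length. Akinwande et al. (2023) give a bound of order $\sqrt{L\log V/n}$ for length $L$, with a PAC-Bayes refinement. Yu et al. (2026) give upper and lower sample-size bounds of the order of the prompt length. Such upper bounds are vacuous when length is unrestricted. For our head, the unrestricted class has a critical sample size that depends on $V$ alone, and we resolve the transition around it.

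Wang et al. (2023) and Meyer et al. (2025) limit what soft prompts can memorize, including at unbounded length. Hsu & Lai (2026) prove that soft prompts make a random head a universal approximator. None of these gives a sharp capacity for a vocabulary or the cost of memorization in test risk.

Three ideas come from other settings. The comparison of one exponentially large term with crosstalk is standard for associative memories (Lucibello & Mézard, 2024). The split of a predictor into a simple part and spikes is familiar from benign overfitting (Bartlett et al., 2021; Haas et al., 2023). It is also known that $\ell^1$-penalized per-example shifts produce Huber's loss (Huber, 1964; She & Owen, 2011). We derive this structure, with exact constants, from a random vocabulary under a softmax.

## 3 Theory

### 3.1 Setting and the frontier

**The head.** We use the model of Anonymous (2026, Appendix B). The query, key and value matrices are $r^2\times r^2$ with independent $N(0,r^{-2})$ entries, and the $V$ token embeddings are standard Gaussian. On a query $Y\sim N(0,I_r)$, masses $a\in[0,\infty)^V$ produce

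$$F_a(Y)=\frac{e^{g(Y)}h_0(Y)+\sum_j a_je^{\beta_j+k_j^\top Y/\sqrt r}c_j}{e^{g(Y)}+\sum_j a_je^{\beta_j+k_j^\top Y/\sqrt r}}.$$

The query's own logit and value are $g(Y)=Y^\top AY+\xi^\top Y+\gamma$ and $h_0(Y)=\nu+v^\top Y$. Given the backbone, the marks $(k_j,\beta_j,c_j)\in\mathbb R^{r+2}$ are independent $N(0,\Sigma)$ vectors. A unit direction $u$ is selected from the backbone. A *token prompt* has integer masses, and its length is $\sum_ja_j$.

We need only the following bounds on the backbone:

$$\|\Sigma-I\|_{\rm op},\ \|A\|_{\rm op},\ |u^\top\xi|,\ |u^\top v|\le K/\sqrt r,\qquad \|A\|_F,\ |\operatorname{tr}A|,\ \|\xi\|,\ \|v\|,\ |\gamma|,\ |\nu|\le K.\tag{1}$$

Equations (4.2), (4.3) and (4.7) of that paper give (1) with $K=O_P(1)$. With probability tending to one its selector succeeds, and by its (7.10) every token meets its norm-legality condition. We therefore need not distinguish legal tokens from others. Our results also hold for any deterministic backbones satisfying (1) with $K$ fixed.

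**The data.** Fix a joint law of $(Z,y)$ with $Z\sim N(0,1)$ and $\mathbb Ey^2<\infty$. An example is $(Y,y)$, where $Y=X+Zu$ and $X\sim N(0,I-uu^\top)$ is independent of $(Z,y)$. Given the backbone, draw $n$ examples independently of one another and of the dictionary, and put

$$\widehat R(a)=\frac1n\sum_{i=1}^n(F_a(Y_i)-y_i)^2,\qquad R(a)=\mathbb E\,(F_a(Y)-y)^2.$$

The expectation in $R$ is over a fresh example. Masses may depend on the backbone, dictionary and training sample, but one mass vector serves all queries.

**The regime.** Put $\Lambda=\sqrt{2\log V}$ and $N=\sqrt\Lambda\,e^{\Lambda-1}$. Unless stated otherwise,

$$r,V,n\to\infty,\qquad \log V/\sqrt r\to s\in[0,\infty),\qquad n/N\to\kappa\in[0,\infty].\tag{2}$$

"With high probability" (w.h.p.) means on an event whose probability tends to one.

Let $b,d\in\mathbb R$ and let $\delta$ be a square-integrable function of $(Z,y)$. Call $(b,d,\delta)$ *admissible* if, for some $p\in[0,1]$,

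$$|d|\le(1-p)s,\qquad \kappa\,\mathbb E|\delta|\le p,\tag{3}$$

with $\infty\cdot0=0$. For $s>0$ this reads $|d|/s+\kappa\mathbb E|\delta|\le1$. Define

$$\mathrm{Train}(b,d,\delta)=\mathbb E(y-b-dZ-\delta)^2,\qquad \mathrm{Test}(b,d)=\mathbb E(y-b-dZ)^2.$$

**Theorem 1 (Train–test frontier).** *In the model above and the regime (2), fix $\epsilon>0$ and $B<\infty$.*

*(i) For each admissible triple, w.h.p. some token prompt $a$ of length at most $n\log^5V$ satisfies*
$$|\widehat R(a)-\mathrm{Train}(b,d,\delta)|\le\epsilon,\qquad |R(a)-\mathrm{Test}(b,d)|\le\epsilon.$$

*(ii) W.h.p., for every $a\in[0,\infty)^V$ with $\widehat R(a)\le B$ there is an admissible triple with*
$$\widehat R(a)\ge\mathrm{Train}(b,d,\delta)-\epsilon,\qquad R(a)\ge\mathrm{Test}(b,d)-\epsilon.$$

*Consequently the infima of $\widehat R$ over real masses, over token prompts, and over token prompts of length at most $n\log^5V$ all converge in probability to*
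$$\widehat{\mathcal R}(s,\kappa)=\min_{(b,d,\delta)\ \rm admissible}\mathbb E(y-b-dZ-\delta)^2.$$

At $\kappa=\infty$ the correction vanishes. With $\theta=\mathbb E[yZ]$,

$$\widehat{\mathcal R}(s,\infty)=\operatorname{Var}(y)-\theta^2+(|\theta|-s)_+^2.\tag{4}$$

This is also the limit of $\inf_aR(a)$ (Appendix C). For odd noiseless targets it is the frontier of Anonymous (2026). It further shows that a target's constant component is attainable, which their Appendix C left undecided.

For $s>0$ and $0<\kappa<\infty$, the constraint (3) is convex and strictly feasible, so Lagrange duality gives

$$\widehat{\mathcal R}(s,\kappa)=\max_{\tau\ge0}\ \inf_{b,d}\Big\{\mathbb E\,H_\tau(y-b-dZ)+\frac{2\tau}{\kappa}\Big(\frac{|d|}{s}-1\Big)\Big\}.$$

Here $H_\tau(x)=\min_w\{(x-w)^2+2\tau|w|\}$ is Huber's loss. Least-squares search over all prompts thus becomes Huber regression with a lasso penalty on the slope.

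*Proof sketch.* For a fixed direction, a token's value $c$ and key coordinate $t$ essentially range over the disc $c^2+t^2\le\Lambda^2$. Along $u$, a unit of attention mass buys slope $ct/\sqrt r\le s+o(1)$, and a nonzero limiting slope requires $|c|$ of order $\Lambda$. Along a training query, a unit of mass moves that query's numerator by about $ce^{t-1/2}$. The maximum of this over the disc is $(1+o(1))N$, reached near $c=\sqrt\Lambda$. No token can do both jobs, which suggests (3).

Appendix B builds prompts from tokens of both kinds and removes the crosstalk by a fixed-point argument. Appendix C shows that no other use of the tokens, and no manipulation of the denominator, does better.

### 3.2 The storage capacity is exact

**Corollary 2 (Capacity).** *Let $r,V$ be as in (2), and let $1\le n\le(1-\epsilon)N$ for a fixed $\epsilon>0$. W.h.p. every $w\in[-1,1]^n$ equals $(F_a(Y_i))_{i\le n}$ for some real masses. Every such $w$ is also within $o(1)$, in each coordinate, of the response of a token prompt of length at most $n\log^5V$.*

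*Conversely, under (2), if the labels are uniform signs independent of the queries, then*
$$\widehat{\mathcal R}(s,\kappa)=(1-1/\kappa)_+^2.$$

The length is optimal up to powers of $\log V$, since realizing all $2^n$ sign patterns with length at most $L$ requires $(V+1)^L\ge2^n$.

At $\kappa=0$, every triple $(b,d,\,y-b-dZ)$ with $|d|\le s$ is admissible. A prompt can then have vanishing training risk and the optimal slope, or vanishing training risk and the opposite slope. In particular, no valid lower bound on the best empirical loss over $o(N)$ independent examples can detect the vocabulary limit, even if it uses the entire frozen head.

### 3.3 Exact search stores before it learns

Call random masses $\hat a$ an *empirical optimum* if $\widehat R(\hat a)\to\widehat{\mathcal R}(s,\kappa)$ in probability. This includes minimizers, up to $o_P(1)$, over each class in Theorem 1. Write $\operatorname{clip}_\tau$ for truncation to $[-\tau,\tau]$.

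**Theorem 3 (What an empirical optimum learns).** *In the setting of Theorem 1, let $\hat a$ be any empirical optimum.*

*(i) Suppose $\kappa<\infty$, $\ \kappa\min_b\mathbb E|y-b|>1$ and $\kappa s<\sqrt{\pi/2}$. Then $\widehat{\mathcal R}(s,\kappa)>0$ and*
$$R(\hat a)\ge\operatorname{Var}(y)-o_P(1).$$

*(ii) Suppose $\kappa<\infty$, $\widehat{\mathcal R}(s,\kappa)>0$, and the law of $(Z,y)$ has connected support. Then all minimizing triples share one pair $(b_\kappa,d_\kappa)$, and on a fresh query*
$$F_{\hat a}(Y)-b_\kappa-d_\kappa Z\to0\quad\text{in probability}.$$
*For $\kappa=\infty$ this holds for every task, with $b_\infty=\mathbb Ey$ and $d_\infty=\operatorname{clip}_s\theta$.*

*(iii) Suppose $y=f(Z)$ with $f$ odd and continuous, $1/\mathbb E|y|<\kappa<\infty$, and $\widehat{\mathcal R}(s,\kappa)>0$. Let $\tau>0$ solve $\kappa\,\mathbb E(|y|-\tau)_+=1$. Then*
$$d_\kappa=0\quad\Longleftrightarrow\quad\kappa s\,|\mathbb E[Z\operatorname{clip}_\tau y]|\le\tau.$$

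**Corollary 4 (Failure of exact search for $\tanh$).** *Let $y=\tanh Z$, $q=\mathbb Ey^2$ and $0<s\le\theta$. The interval*
$$\frac1{\mathbb E|\tanh Z|}<\kappa<\frac{\sqrt{\pi/2}}s$$
*is nonempty. For $\kappa$ in it, the optimal training risk has a positive limit, and every empirical optimum has test risk at least $q-o_P(1)$. On the same sample, minimizing $\widehat R$ over token prompts of length at most $\log^5V$ gives test risk tending in probability to the optimum $q-\theta^2+(\theta-s)^2$.*

At $s=\theta$ the interval is approximately $(1.80,\,2.07)$, and the two risk levels are $0.394$ and $0.027$. The failure occurs beyond the interpolation threshold and affects every optimum, so no rule for breaking ties avoids it.

## 4 Discussion and limitations

The results concern one random head, Gaussian queries and finite $s$. They are limits without useful rates, and $N$ should not be read as a prediction for a real tokenizer. The capacity refers to outputs of fixed size; matching signs with a vanishing margin is a different problem.

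Examples are independent, so our results do not conflict with the certificates of Anonymous (2026) that use reflected pairs of queries. Theorem 3(ii) gives convergence of the response in probability. It implies a lower bound on the test risk, but we do not claim that the test risk of every empirical optimum converges.

## A CONVENTIONS AND BASIC ESTIMATES

We prove everything for an arbitrary deterministic sequence of backbones satisfying (1) with $K$ fixed. Failure probabilities then tend to zero uniformly over such backbones. Conditioning on the backbone and letting $K\to\infty$ gives the statements for the random model.

Constants $C$ may depend on fixed parameters, but not on $r$ or on the masses. We take $r$ large and repeatedly use $\Lambda\to\infty$ and $\Lambda^4\le Cr$. The norm $\|\cdot\|_2$ of a function is taken over a fresh example.

**The self term.** By (1) and Gaussian integration,

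$$\mathbb Ee^{4g(Y)}+\mathbb Eg(Y)^2+\mathbb Eh_0(Y)^4\le C,\qquad \|g(Y)-g(X)\|_2+\|h_0(Y)-h_0(X)\|_2\le C/\sqrt r.\tag{A.1}$$

For the exponential moment, use $-\frac12\log\det(I-8A)\le4\operatorname{tr}A+C\|A\|_F^2$. The two differences equal $Z(u^\top\xi+2u^\top AX)+Z^2u^\top Au$ and $Zu^\top v$.

**The dictionary.** Put

$$t_j=u^\top k_j,\qquad\rho_{jl}=k_j^\top k_l/r,\qquad\ell_j(x)=k_j^\top x/\sqrt r,\qquad\phi_j(x)=e^{\ell_j(x)-\rho_{jj}/2}.$$

Then $\mathbb E\phi_j(Y)=1$ and $\mathbb E\phi_j(Y)\phi_l(Y)=e^{\rho_{jl}}$. W.h.p.,

$$\max_j(c_j^2+t_j^2)\le\Lambda^2+\sqrt\Lambda,\qquad\max_{j,l}|\rho_{jl}-\mathbf 1_{j=l}|\le C/\Lambda.\tag{A.2}$$

Indeed, a centred Gaussian pair with covariance at most $\lambda I$ has squared norm above $x$ with probability at most $e^{-x/(2\lambda)}$. With $\lambda=1+K/\sqrt r$, a union bound shows that the first inequality fails with probability at most $Ce^{-\sqrt\Lambda/2}$. For the second, Bernstein's inequality and a union bound over $V^2=e^{\Lambda^2}$ pairs give deviations at most $C\Lambda/\sqrt r$.

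## B ATTAINMENT

### Blocks of tokens

Let $m=\lceil\Lambda^3\rceil$. Take a unit vector $\omega$ independent of the dictionary, and numbers with $t^2+c^2\le\Lambda^2-\sqrt\Lambda$. The *block* $\mathsf B(\omega,t,c)$ is the uniform probability vector on the first $m$ tokens satisfying

$$|\omega^\top k_j-t|\le\Lambda^{-2},\qquad|c_j-c|\le\Lambda^{-2},\qquad|\beta_j|\le1.\tag{B.1}$$

Different blocks may overlap. For nonnegative weights $\pi$, write $D_\pi=\sum_j\pi_j\phi_j$ and $T_\pi=\sum_j\pi_jc_j\phi_j$.

**Lemma 5.** *With probability at least $1-e^{-3\Lambda}$, the block exists, its tokens have $\rho_{jj}\le C$, and*
$$D_{\mathsf B}(Y)=1+t\,\omega^\top Y/\sqrt r+\varepsilon_{\mathsf B}(Y),\qquad\|\varepsilon_{\mathsf B}\|_2\le C\Lambda^{-3/2}.$$

*Proof.* The triple $(\omega^\top k_j,c_j,\beta_j)$ has covariance $I+O(r^{-1/2})$. On the box (B.1) its squared norm is at most $\Lambda^2-\sqrt\Lambda+2$, so its density there is at least $e^{\sqrt\Lambda/2}/(CV)$. The expected number of tokens in the box is at least $e^{\sqrt\Lambda/2}/(C\Lambda^4)\ge2m$. By Chernoff's bound the block exists with probability at least $1-e^{-m/4}$.

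Condition on all the triples. For tokens in the block, write $k_j=(\omega^\top k_j)\omega+\mu_j+\zeta_j$, where $\mu_j$ is the conditional mean of the component in $\omega^\perp$. By (1), $\|\mu_j\|\le C\Lambda/\sqrt r\le1$. The $\zeta_j$ are independent centred Gaussians in $\omega^\perp$ with covariance at most $2I$. Outside an event of probability $Cm^2e^{-4\Lambda}$,

$$\|\zeta_j\|^2\le Cr,\qquad|\zeta_j^\top\zeta_l|\le C\sqrt{\Lambda r}\quad(j\ne l),\qquad\Big\|\frac1m\sum_j\zeta_j\Big\|^2\le\frac{Cr}m.$$

Hence $\rho_{jj}\le C$ and $|\rho_{jl}|\le C\sqrt{\Lambda/r}$ for $j\ne l$. The mean key $\bar k$ satisfies $\|\bar k-t\omega\|^2\le Cr/m$. Separating the linear Hermite component from the higher ones gives

$$\|\varepsilon_{\mathsf B}\|_2^2=\frac{\|\bar k-t\omega\|^2}r+\frac1{m^2}\sum_{j,l}(e^{\rho_{jl}}-1-\rho_{jl})\le C\Big(\frac1m+\frac\Lambda r\Big)\le C\Lambda^{-3}.\qquad\square$$

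### Exact interpolation with a prescribed test response

**Proposition 6.** *Fix $\kappa_0,B,\eta>0$ and let $1\le n\le\kappa_0N$. W.h.p. the following holds simultaneously for all $|b|\le B$, $p\in[0,1]$, $|d|\le(1-p)s$ and $w\in[-B,B]^n$ such that*
$$\sum_i|w_i-b-dZ_i|\le(p-\eta)N.$$
*There are real masses $a$ with $F_a(Y_i)=w_i$ for all $i$ and $\|F_a-b-dZ\|_2=o(1)$. Rounding them up gives a token prompt of length at most $n\log^5V$, and changes the response by $o(1)$ both in $\|\cdot\|_2$ and at each training query. The $o(1)$ terms are uniform.*

*Proof.* Put $t_0^2=(\Lambda^2-\sqrt\Lambda)/2$ and $t_*^2=\Lambda^2-\Lambda-\sqrt\Lambda$, with $t_0,t_*>0$. Then $t_0^2/\sqrt r\to s$ and $t_*=\Lambda-\frac12+o(1)$. Let $\omega_i=Y_i/\|Y_i\|$.

We use the seven blocks $\mathsf B(u,0,0)$, $\mathsf B(u,0,\pm\Lambda/2)$ and $\mathsf B(u,\pm t_0,\pm t_0)$, and the $2n$ blocks $\mathsf B(\omega_i,t_*,\pm\sqrt\Lambda)$. W.h.p. Lemma 5 holds for all of them.

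**Step 1: blocks on the sample.** Fix a block and condition on the dictionary and its direction $\omega$. In the following sums, omit the index $i$ if $\omega=\omega_i$, so that the summands are independent.

The sum $\sum_{i'}|\varepsilon_{\mathsf B}(Y_{i'})|$ has mean at most $Cn\Lambda^{-3/2}$. Its fourth central moment is at most $Cn^2$, because $\mathbb E\varepsilon_{\mathsf B}^4\le C$. It is therefore at most $CN\Lambda^{-3/2}$, except with probability $C\Lambda^6/N^2$. In the same way $\sum_{i'}|\omega^\top Y_{i'}|\le CN$. By a union bound, both estimates hold for every block w.h.p.

Also, w.h.p. $\|Y_i\|/\sqrt r=1+O(\sqrt{\Lambda/r})$ for all $i$. With (A.2), each token in a block with direction $\omega_i$ then satisfies

$$\phi_j(Y_i)=e^{\Lambda-1+o(1)}=(1+o(1))N/\sqrt\Lambda.$$

Let $\mathbf 1_i$ be the indicator of the single point $Y_i$, and define

$$\|H\|_*=\|H\|_2+\frac1N\sum_i|H(Y_i)|.$$

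Since $t_*/\sqrt r\le C/\Lambda$, we have shown, uniformly over the blocks,

$$\|D_{\mathsf B(u,t,c)}-1-tZ/\sqrt r\|_*\le C\Lambda^{-3/2},$$
$$\|D_{\mathsf B(\omega_i,t_*,\pm\sqrt\Lambda)}-1-N\Lambda^{-1/2}\mathbf 1_i\|_*=o(\Lambda^{-1/2}).$$

Every block also has $\|D_{\mathsf B}\|_*\le C$ and, by (B.1), $\|T_{\mathsf B}-cD_{\mathsf B}\|_*\le C\Lambda^{-2}$.

**Step 2: components.** These estimates give the table below, with errors that are uniformly $o(1)$ in $\|\cdot\|_*$.

| weights $\pi$ | $T_\pi$ | $D_\pi$ |
|---|---|---|
| $\mathsf O=\mathsf B(u,0,0)$ | $0$ | $1$ |
| $\mathsf I(\pm z)=(2z/\Lambda)\,\mathsf B(u,0,\pm\Lambda/2)$, for $0\le z\le\sqrt\Lambda$ | $\pm z$ | $0$ |
| $\mathsf S^\pm=\frac12\mathsf B(u,t_0,\pm t_0)+\frac12\mathsf B(u,-t_0,\mp t_0)$ | $\pm sZ$ | $1$ |
| $\mathsf M_i^\pm=\mathsf B(\omega_i,t_*,\pm\sqrt\Lambda)+\mathsf I(\mp\sqrt\Lambda)$ | $\pm N\mathbf 1_i$ | $1$ |
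| $\mathsf F=(n\Lambda^2)^{-1}\times$ the sum of all $2n+7$ blocks | $0$ | $0$ |

Let $\lambda=|d|/s\le1-p$, with $\lambda=0$ if $d=0$. For $x\in\mathbb R^n$ with $\|x\|_1\le p$, and positive and negative parts $x_i^\pm$, set

$$\pi(x)=\lambda\mathsf S^{\operatorname{sign}d}+\sum_i(x_i^+\mathsf M_i^++x_i^-\mathsf M_i^-)+(1-\lambda-\|x\|_1)\mathsf O+\mathsf I(b)+\mathsf F.$$

Take $a_j=L\pi_j(x)e^{-\beta_j-\rho_{jj}/2}$ with $L=n\Lambda^8$. Then $F_a=T/D$, where $T=T_{\pi(x)}+e^gh_0/L$ and $D=D_{\pi(x)}+e^g/L$. By (A.1) and Markov's inequality, w.h.p. the two self terms are $o(1)$ in $\|\cdot\|_*$. Thus, uniformly in $x,b,d$,

$$\Big\|T-b-dZ-N\sum_ix_i\mathbf 1_i\Big\|_*+\|D-1\|_*=o(1).\tag{B.2}$$

**Step 3: a fixed point.** Since $|w_i|\le B$, (B.2) gives

$$T(Y_i)-w_iD(Y_i)=b+dZ_i-w_i+Nx_i+NE_i(x),$$

where $E$ is continuous and $\|E(x)\|_1\le\eta$. The map

$$x\mapsto\big((w_i-b-dZ_i)/N-E_i(x)\big)_{i\le n}$$

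sends the $\ell^1$ ball of radius $p$ into itself. By Brouwer's theorem it has a fixed point. At that point $F_a(Y_i)=w_i$ for every $i$.

**Step 4: fresh queries.** Write $G=b+dZ$. On $\{D\ge1/2\}$,

$$|F_a-G|\le2|T-G|+|G|\min\{1,2|D-1|\}.$$

This is $o(1)$ in $L^2$ by (B.2) and Cauchy–Schwarz.

The total block weight is at least one, so $D$ dominates a convex combination of the $D_{\mathsf B}$. By Lemma 5, that combination equals $1$, plus a centred Gaussian of standard deviation at most $C/\Lambda$, plus a remainder of norm at most $C\Lambda^{-3/2}$. Hence $\{D<1/2\}$ has probability at most $C\Lambda^{-3}$. Since $|F_a|\le\Lambda+|h_0|$ everywhere, this event contributes $O(1/\Lambda)$ to $\|F_a-G\|_2^2$.

**Step 5: rounding.** Because of $\mathsf F$, each nonzero mass is at least $L/(Cn\Lambda^2m)\ge\Lambda^3/C$. Rounding up multiplies it by at most $1+C\Lambda^{-3}$. The response therefore changes pointwise by at most $C\Lambda^{-3}(\Lambda+|h_0|)$. This suffices, because $\|h_0\|_2\le C$ and w.h.p. $\max_i|h_0(Y_i)|\le\Lambda$. The length is at most $CL\le n\log^5V$. $\square$

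### Proof of Theorem 1(i)

Suppose $\kappa<\infty$. For small $\eta>0$, replace $(d,\delta)$ by $(d',\delta')=(1-\eta)(d,\delta)$ and $p$ by $p'=\eta+(1-\eta)p$. Then $|d'|\le(1-p')s$ and $\kappa\mathbb E|\delta'|\le p'-\eta$. Train and Test change by amounts that vanish with $\eta$.

Put $w=\operatorname{clip}_{B'}(b+d'Z+\delta')$. For large fixed $B'\ge|b|$, we have $\kappa\mathbb E|w-b-d'Z|\le p'-\eta/2$, and $\mathbb E(y-w)^2$ is as close to $\mathrm{Train}(b,d',\delta')$ as we wish. By the law of large numbers, the sample values $w_i$ w.h.p. satisfy the hypothesis of Proposition 6 with slack $\eta/4$, and $n^{-1}\sum_i(y_i-w_i)^2\to\mathbb E(y-w)^2$ in probability. The proposition gives the claim.

If $\kappa=\infty$, then $\delta=0$. Apply Proposition 6 to one auxiliary query, with $w_1=0$, slope $(1-\eta)d$, $p=\eta$ and slack $\eta/2$. This gives a token prompt of length at most $\log^5V$, independent of the sample, with

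$$\|F_a-b-(1-\eta)dZ\|_2=o(1)\quad\text{w.h.p.}\tag{B.3}$$

By Markov's inequality the same difference has empirical $L^2$ norm $o_P(1)$. The law of large numbers completes the proof. $\square$

## C THE CONVERSE, UNIFORMLY OVER ALL MASSES

Write $\mathbb P$ for the law of a fresh example and $\mathbb P_n$ for the empirical law. For now assume $N/C\le n\le e^{2\Lambda}$; the estimates are uniform in this range. Split each feature into a bulk and a spike:

$$\bar\phi_j=\phi_j\mathbf 1\{\ell_j\le\Lambda/3\},\qquad\phi_j'=\phi_j-\bar\phi_j.$$

Call token $j$ *small* if $|c_j|\le\Lambda^{2/3}$, and *large* otherwise. Call example $i$ *regular* if

$$\max_j(\ell_j(X_i)^2+c_j^2)\le\Lambda^2+\sqrt\Lambda.$$

### What the spikes can carry

**Lemma 7.** *W.h.p. all but $o(n)$ examples are regular, each token has a spike at no more than nine of the $X_i$, and uniformly in $j$,*
$$\sum_{i\ \rm regular}\phi_j'(X_i)=o(N),\qquad\sum_{i\ \rm regular}|c_j|\phi_j'(X_i)\le N\big(\mathbf 1\{j\text{ small}\}+o(1)\big).$$

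*Proof.* By Chebyshev's inequality, $\|X_i\|^2\le r+\Lambda^{1/4}\sqrt r$ with probability $1-o(1)$. Given such an $X_i$, the union bound used for (A.2) shows that example $i$ is irregular with probability at most $\exp(C\Lambda^{1/4}-\sqrt\Lambda/2)=o(1)$. Markov's inequality gives the first claim.

Since $\log n=o(r)$, w.h.p. $X_i^\top X_{i'}/r=\mathbf 1_{i=i'}+o(1)$ uniformly. Given such a sample and a fixed integer $h$, the sum of a token's logits at $h$ distinct examples is Gaussian with variance $h+o(1)$. The probability that some token has $h$ logits above $\alpha\Lambda$ is therefore at most

$$Vn^h\exp\big(-(1-o(1))h\alpha^2\Lambda^2/2\big).$$

This tends to zero if $h\alpha^2>1$. So w.h.p. each token has at most nine logits above $\Lambda/3$, and at most one above $0.8\Lambda$.

Put $\Lambda_+=(\Lambda^2+\sqrt\Lambda)^{1/2}=\Lambda+o(1)$. At a regular example $\ell_j(X_i)\le\Lambda_+-c_j^2/(2\Lambda_+)$. With (A.2),

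$$\phi_j(X_i)\le(1+o(1))\,e^{\Lambda-1/2}\,e^{-c_j^2/(2\Lambda_+)}.$$

This is $O(N/\sqrt\Lambda)$, which bounds the first sum.

The function $|c|e^{-c^2/(2\Lambda_+)}$ has maximum $\sqrt{\Lambda_+/e}$ and is $o(1)$ for $|c|>\Lambda^{2/3}$. Hence the largest term of the second sum is at most $(1+o(1))N$ for a small token and $o(N)$ for a large one. The remaining terms total at most $C\Lambda e^{0.8\Lambda}=o(N)$. $\square$

### The bulk cannot distinguish the sample from the population

Let $\Phi$ be the vector consisting of the $V$ functions $\bar\phi_j(X)$ and of $Z,y,g(X),h_0(X)$ clipped at $\pm e^{\Lambda/3}$. Its coordinates are bounded by $e^{\Lambda/3}$. Condition on the dictionary. Symmetrization, the contraction principle for $\sin$ and $\cos-1$, and the maximal inequality for finitely many Rademacher sums (Ledoux & Talagrand, 1991) give

$$\mathbb E\sup_{\|\mu\|_1\le\Lambda^2}\big|(\mathbb P_n-\mathbb P)e^{\mathrm i\mu^\top\Phi}\big|\le C\Lambda^2e^{\Lambda/3}\sqrt{\frac{\log(2V+8)}n}\le C\Lambda^3e^{-\Lambda/6}.\tag{C.1}$$

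We can therefore choose events $\mathcal E_r$, of probability tending to one, on which the following hold with deterministic $o(1)$ terms:

- (A.2) and the conclusions of Lemma 7;
- the supremum in (C.1) is $o(1)$;
- $\mathbb P_n|g(Y)-g(X)|+\mathbb P_n|h_0(Y)-h_0(X)|=o(1)$.

Fix any sequence of outcomes in $\mathcal E_r$. The dictionary and sample are now deterministic, and Lévy's continuity theorem has the following consequence.

**Transfer principle.** *Consider a vector made of $Z,y,g(X),h_0(X)$ and a fixed number of sums $\sum_j\mu_j\bar\phi_j(X)$, with arbitrary $r$-dependent coefficients satisfying $\|\mu\|_1\le2\Lambda$. Along any subsequence, it converges in law under $\mathbb P_n$ if and only if it does under $\mathbb P$, with the same limit. In particular it is tight under one if and only if it is tight under the other.*

Indeed, each fixed frequency of the characteristic function is eventually covered by (C.1). Clipping at a level tending to infinity does not affect convergence in law.

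### The limit of an arbitrary prompt

**Proposition 8.** *Assume (2) with $\kappa>0$. There are events of probability tending to one with the following property. Take outcomes in these events and masses with $\widehat R(a)\le B$, for infinitely many $r$. Then there are a subsequence, a number $p\in[0,1]$, and random variables $U,W,\Delta$ defined jointly with $(Z,y)$, such that*

$$(U,W)\text{ is independent of }(Z,y),\qquad|W|\le(1-p)s,\qquad\kappa\,\mathbb E|\Delta|\le p,\tag{C.2}$$

$$\liminf\widehat R(a)\ge\mathbb E(y-U-WZ-\Delta)^2,\tag{C.3}$$

*and $(Z,y,F_a(Y))$ converges in law under $\mathbb P$ to $(Z,y,U+WZ)$.*

*Proof.* First suppose $n\le e^{2\Lambda}$, and use the events $\mathcal E_r$. Define a probability vector $(\pi_0,\dots,\pi_V)$ by $\pi_j/\pi_0=a_je^{\beta_j+\rho_{jj}/2}$. Put $\sigma_j=c_jt_j/\sqrt r$. By (A.2), $|\sigma_j|\le s+o(1)$ for all tokens and $\sigma_j=o(1)$ for small tokens, uniformly. Define functions of $X$:

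$$D=\pi_0e^{g(X)}+\sum_j\pi_j\phi_j(X),\qquad S=\sum_j\pi_j\sigma_j\phi_j(X),$$

$$T=\pi_0e^{g(X)}h_0(X)+T^\circ(X),\qquad T^\circ(X)=\sum_j\pi_jc_j\phi_j(X).$$

Let $\bar D,\bar S,\bar T$ be obtained by replacing each $\phi_j$ by $\bar\phi_j$, and let $D',S',T'$ be the differences.

**Step 1: spikes and denominators.** We have $\mathbb E\phi_j'(X)\le e^{-\Lambda^2/C}$, so $D',S',T'\to0$ in probability under $\mathbb P$. Under $\mathbb P_n$, Lemma 7 shows that $D',S'\to0$ in probability and that $T'$ is tight.

Under $\mathbb P$, the variables $D$ and $S$ are tight by (A.1) and $\mathbb E\phi_j(X)\le1$. So is $1/D$. Indeed, Jensen's inequality gives

$$\log D\ge\pi_0g(X)+\sum_j\pi_j\log\phi_j(X),$$

and the right side is bounded in $L^1$. Pass to a subsequence on which $\pi_0$ converges, and apply the transfer principle. Along a further subsequence, $(\bar S,\bar D)$ converges in law under both measures to some $(S_\infty,D_\infty)$ with $D_\infty>0$.

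**Step 2: linearization.** We have $\phi_j(Y)=\phi_j(X)e^{t_jZ/\sqrt r}$, with $|t_j|/\sqrt r\le C/\Lambda$ and $|c_j|t_j^2/r\le C/\Lambda$. Expand this exponential, and use that $g(Y)-g(X)$ and $h_0(Y)-h_0(X)$ tend to zero in probability. Under both measures,

$$F_a(Y)=\frac{T+ZS+o_p(1)}{D+o_p(1)}.$$

Since $\widehat R(a)\le B$, the response $F_a(Y)$ is tight under $\mathbb P_n$. Hence $T$ is tight under $\mathbb P_n$, and so is $\sum_j\pi_jc_j\bar\phi_j(X)$. By the transfer principle and Step 1, $\bar T$, $T$ and $T^\circ$ are tight under $\mathbb P$. Thus, under both measures,

$$F_a(Y)=\frac{\bar T+Z\bar S+T'}{\bar D}+o_p(1).\tag{C.4}$$

**Step 3: no large token carries much mass.** Call token $j$ *heavy* if $\pi_j>\Lambda^{-1/3}$, and *light* otherwise. Suppose that along a subsequence some token $l$ is both heavy and large. Put $x=(k_l-t_lu)/\sqrt r\in u^\perp$. By (A.2), $\|x\|\to1$ and $\ell_j(x)=\mathbf 1_{j=l}+O(1/\Lambda)$. Since $|c_j|\le2\Lambda$,

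$$|T^\circ(X+x)-T^\circ(X)|=\Big|\sum_j\pi_jc_j\phi_j(X)(e^{\ell_j(x)}-1)\Big|\ge\Lambda^{1/3}\phi_l(X)-CD.$$

The right side tends to infinity in probability under $\mathbb P$.

On the other hand, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives

$$\mathbb P(X+x\in E)\le e^{\|x\|^2/2}\,\mathbb P(X\in E)^{1/2}$$

for every measurable $E$. So tightness of $T^\circ(X)$ implies tightness of $T^\circ(X+x)$. This is a contradiction. Eventually every large token is light.

**Step 4: the budget.** Pass to a subsequence on which the total $\pi$-mass of the large tokens tends to $\alpha_1$, and that of the light small tokens tends to $\alpha_2$. We have

$$\mathbb E\phi_j(X)=e^{-t_j^2/(2r)},\qquad\mathbb E\phi_j(X)\phi_l(X)=e^{\rho_{jl}-(t_j+t_l)^2/(2r)}.$$

By (A.2), every set $J$ of light tokens therefore satisfies

$$\Big\|\sum_{j\in J}\pi_j(\phi_j(X)-1)\Big\|_2^2\le C\Lambda^{-1/3}+C\Lambda^{-1}\to0.$$

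Apply this to the two sets just named. With the bounds on $\sigma_j$, it gives

$$|S_\infty|\le s\alpha_1,\qquad D_\infty\ge\alpha_1+\alpha_2.$$

Along a further subsequence, $(Z,y,\bar T,\bar S,\bar D,T')$ converges in law under $\mathbb P_n$ to $(Z,y,T_\infty,S_\infty,D_\infty,Q)$. By the transfer principle, the first five coordinates have the same limit under $\mathbb P$. Under $\mathbb P$ the barred variables are functions of $X$, which is independent of $(Z,y)$. Hence $(T_\infty,S_\infty,D_\infty)$ is independent of $(Z,y)$.

There are at most $\Lambda^{1/3}$ heavy tokens, and they have spikes at no more than $9\Lambda^{1/3}=o(n)$ examples. Discard these examples and the irregular ones. Lemma 7 and Fatou's lemma then give

$$\mathbb E|Q|\le\alpha_2/\kappa.$$

Set $(U,W,\Delta)=(T_\infty,S_\infty,Q)/D_\infty$ and $p=\alpha_2/(\alpha_1+\alpha_2)$. If $\alpha_1+\alpha_2=0$, then $W=\Delta=0$ and we take $p=0$. This proves (C.2). Equation (C.4) and Fatou's lemma give (C.3). Since $T'\to0$ under $\mathbb P$, (C.4) also gives the limit on fresh examples.

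**Step 5: larger samples.** The case $n>e^{2\Lambda}$ arises only when $\kappa=\infty$. Split the sample into groups with sizes in $[e^{3\Lambda/2},3e^{3\Lambda/2}]$. Each group satisfies $\mathcal E_r$ with probability $1-o(1)$, uniformly. By Markov's inequality, w.h.p. such groups contain a fraction $1-o(1)$ of the sample. For any masses, one of these groups has empirical risk at most $(1+o(1))\widehat R(a)$. Apply Steps 1–4 to that group, whose size divided by $N$ also tends to infinity. $\square$

### Proof of Theorem 1(ii)

Let $\kappa>0$. Suppose the claim fails on the events of Proposition 8 for infinitely many $r$, and apply the proposition to offending masses.

By (C.3), $F_\infty=U+WZ+\Delta$ is square-integrable, so $U$ is integrable. Put $b=\mathbb EU$, $d=\mathbb EW$ and $\delta=\mathbb E[\Delta\mid Z,y]$. Then $\mathbb E[F_\infty\mid Z,y]=b+dZ+\delta$, and (C.2) shows that this triple is admissible. Moreover,

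$$\liminf\widehat R(a)\ge\mathbb E(y-F_\infty)^2=\mathrm{Train}(b,d,\delta)+\mathbb E\operatorname{Var}(F_\infty\mid Z,y).\tag{C.5}$$

By Fatou's lemma and Jensen's inequality,

$$\liminf R(a)\ge\mathbb E(y-U-WZ)^2\ge\mathrm{Test}(b,d).\tag{C.6}$$

So this triple works for all large $r$ in the subsequence, a contradiction.

Next we show that $\inf_aR(a)$ converges in probability to (4). The upper bound follows from (B.3). For the lower bound, choose masses within $1/r$ of the infimum. They can be chosen measurably among rational vectors, since $R$ is continuous in $a$. Draw an auxiliary sample so large that its size divided by $N$ tends to infinity and $\widehat R(a)-R(a)\to0$ in probability. The case $\kappa=\infty$ then gives the bound.

Finally let $\kappa=0$. The triple with $b=\mathbb Ey$, $d=\operatorname{clip}_s\theta$ and $\delta=y-b-dZ$ is admissible. It has $\mathrm{Train}=0$ and $\mathrm{Test}$ equal to (4). By the preceding paragraph, w.h.p. it works for every $a$. $\square$

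## D PROOFS FOR SECTIONS 3.2–3.3

**Corollary 2.** The first part is Proposition 6 with $b=d=0$ and $p=1$.

For independent signs, an admissible $G=b+dZ+\delta$ has $\mathbb E[yG]=\mathbb E[y\delta]\le1/\kappa$. Hence $\|y-G\|_2\ge\mathbb E[y(y-G)]\ge1-1/\kappa$. The choice $b=d=0$, $\delta=\min\{1,1/\kappa\}\,y$ attains the stated value. $\square$

**Theorem 3.** Let $0<\kappa<\infty$, and let $\mathcal C\subset L^2(Z,y)$ be the set of admissible sums $b+dZ+\delta$. It is convex. It is also closed: along an $L^2$-convergent sequence, $p$, $d$ and $\mathbb E|\delta|$ are bounded, hence so is $b$, and a subsequence of the triples converges to an admissible triple.

Let $G$ be the projection of $y$ onto $\mathcal C$, and put $\psi=y-G$. The projection is characterized by $\mathbb E[\psi G]=\sup_{G'\in\mathcal C}\mathbb E[\psi G']$. By (3), this says

$$\mathbb E\psi=0,\qquad\tau:=\|\psi\|_\infty<\infty,\qquad\mathbb E[\psi G]=\max\{s|\mathbb E[\psi Z]|,\ \tau/\kappa\}.\tag{D.1}$$

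For an empirical optimum there is a deterministic $\eta_r\to0$ such that w.h.p. $\widehat R(\hat a)\le\widehat{\mathcal R}(s,\kappa)+\eta_r$. It suffices to check the conclusions for every limit that Proposition 8 produces from such masses. By (C.5) and uniqueness of the projection, each such limit satisfies $U+WZ+\Delta=G$ almost surely. Therefore

$$\begin{aligned}\mathbb E[\psi G]&=\mathbb EW\,\mathbb E[\psi Z]+\mathbb E[\psi\Delta]\\&\le(1-p)s|\mathbb E[\psi Z]|+\tau\mathbb E|\Delta|\\&\le(1-p)s|\mathbb E[\psi Z]|+p\tau/\kappa\ \le\ \mathbb E[\psi G].\end{aligned}\tag{D.2}$$

Equality holds throughout. In particular $\psi\Delta=\tau|\Delta|$ almost surely. The same reasoning applies to any minimizing triple in place of $(U,W,\Delta)$.

*(i)* If $\psi=0$, then $y=b+dZ+\delta$ for an admissible triple, and

$$\kappa\mathbb E|y-b|\le(1-p)\kappa s\sqrt{2/\pi}+p\le1.$$

This contradicts the hypothesis, so $\widehat{\mathcal R}(s,\kappa)>0$ and $\tau>0$. Now $s|\mathbb E[\psi Z]|\le s\tau\sqrt{2/\pi}<\tau/\kappa$. Equality in (D.2) forces $p=1$, so $W=0$. Then (C.6) gives $\liminf R(\hat a)\ge\operatorname{Var}(y)$.

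*(ii)* Fix a minimizing triple. From $|\psi|\le\tau$ and $\psi\delta=\tau|\delta|$ we obtain $\psi=\operatorname{clip}_\tau(y-b-dZ)$. This is a continuous function with mean zero on a connected support, so it vanishes at some point of the support. Since $\tau>0$, the event $\{|\psi|<\tau\}$ has positive probability.

On that event $\delta=\Delta=0$, so $(U-b)+(W-d)Z=0$. The pair $(U,W)$ is independent of $(Z,y)$, and $Z$ has no atoms. Hence $(U,W)=(b,d)$ almost surely. This proves the convergence and, applied to another minimizing triple, the uniqueness.

For $\kappa=\infty$ we have $\Delta=0$, and (C.5) directly forces $U+WZ=b_\infty+d_\infty Z$.

*(iii)* Let $\tau$ now be as in the statement. Put $\psi_0=\operatorname{clip}_\tau y$ and $G_0=y-\psi_0$. Then

$$\mathbb E|G_0|=1/\kappa,\qquad\mathbb E\psi_0=0,\qquad\|\psi_0\|_\infty=\tau,\qquad\mathbb E[\psi_0G_0]=\tau/\kappa.$$

Thus $G_0$ is the projection of $y$ onto $\{\delta:\mathbb E|\delta|\le1/\kappa\}\subset\mathcal C$. By (D.1), $G=G_0$ if and only if $\kappa s|\mathbb E[Z\psi_0]|\le\tau$.

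If $G=G_0$, then $(0,0,G_0)$ is a minimizing triple, so $d_\kappa=0$ by (ii). Conversely, the symmetry $(b,d,\delta(z))\mapsto(-b,d,-\delta(-z))$ and uniqueness give $b_\kappa=0$. If also $d_\kappa=0$, then $\mathbb E|G|\le1/\kappa$, and so $G=G_0$. $\square$

**Corollary 4.** Weight the Gaussian law by $|z|$. Under this law, $|Z|$ and the strictly decreasing function $\tanh|Z|/|Z|$ have negative covariance. This says $\theta\,\mathbb E|Z|<\mathbb E|\tanh Z|$, so the interval is nonempty for $s\le\theta$. By symmetry $\min_b\mathbb E|\tanh Z-b|=\mathbb E|\tanh Z|$, and Theorem 3(i) applies.

There are at most $(V+1)^{\log^5V}$ token prompts of length at most $\log^5V$. On (A.2), each has loss at most $(2\Lambda+|h_0|+1)^2$, whose sub-exponential norm is $O(\Lambda^2)$. Since $n\ge e^\Lambda/C$, Bernstein's inequality and a union bound give $\sup|\widehat R-R|=o_P(1)$ over this class. By (B.3) and the limit (4) for $\inf_aR(a)$, the least test risk in the class tends in probability to $q-\theta^2+(\theta-s)^2$. $\square$
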